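# Sharp Dimension-Free Penalties for Voted Kernel Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Voted Kernel Regularization charges each coefficient of a kernel $K$ the empirical Rademacher complexity $r$ of the functions $\pm K(\cdot,c)$. On a sample of size $m$, the usual estimate of $r$ equals $1/\sqrt m$ for every normalized kernel. We ask how large $r$ really is. Let $q$ be the largest empirical mean of $K(\cdot,c)^2$. For Gaussian kernels we prove that
$$\sqrt{q/2}\ \le\ \sqrt m\, r\ \le\ (1+o(1))\sqrt{2q\,\log(1/q)\,\log\log(1/q)}\qquad(q\to0),$$
uniformly over all samples, bandwidths and dimensions. The iterated logarithm is necessary, and the constant in the upper bound is optimal. This is the infinite-degree case of a law for polynomial kernels, which we also determine with its exact constant. The proof gives penalties computable from the kernel matrix, a dimension-free Bernstein inequality for kernel density estimates in the supremum norm, and a learning guarantee that remains informative for coefficient norms far beyond $\sqrt m$.

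## 1. Introduction

Voted Kernel Regularization (VKR), due to Cortes, Goyal, Kuznetsov and Mohri (2015), learns a linear combination of functions $K(\cdot,c)$ drawn from several kernels. It minimizes the hinge loss plus a weighted $\ell_1$ norm. Following the voted risk minimization principle of Cortes, Mohri and Syed (2014), it sets the weight of a kernel according to the Rademacher complexity $r$ of the class $\{\pm K(\cdot,c)\}$. These weights are what separates the algorithm from the norm-1 SVM.

Cortes et al. (2015) bound $r$ through the trace of the kernel matrix, and they point out that this bound is the same for all normalized kernels. Their experiments with Gaussian kernels use it, so every bandwidth receives the same weight. The trace bound is really a bound for the unit ball of the reproducing kernel Hilbert space, which is much larger than $\{\pm K(\cdot,c)\}$. What, then, is the penalty by which the algorithm is defined?

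A single center $c$ gives the lower bound $r\ge\sqrt{q/(2m)}$, where $q$ is the largest empirical mean of $K(\cdot,c)^2$. This paper determines how much can be gained by choosing the center after seeing the random signs. For Gaussian kernels, the largest possible value of $r/\sqrt{q/m}$ is asymptotically $\sqrt{2\log(1/q)\log\log(1/q)}$, however many coordinates the center has. Since $q\ge1/m$, the penalty of every Gaussian kernel on every sample equals $\sqrt{q/m}$ up to a factor $O(\sqrt{\log m\log\log m})$. In particular, up to this factor, the penalty *decreases* as the kernel narrows. We prove the corresponding law for polynomial kernels, uniformly in the degree.

The closest work on Gaussian kernels concerns uniform deviations of density estimates. The bounds of Giné and Guillou (2002) take the variance into account but rest on VC theory, and in $\mathbb R^n$ they are of order $\sqrt{nq\log(1/q)/m}$. Kim et al. (2019) adapt the rate to an intrinsic dimension, with constants that still depend on $n$. The recent relative deviation inequalities of Portier (2026) are also based on VC classes. The Hilbert space argument is free of $n$ but gives only $1/\sqrt m$ (see Lopez-Paz et al., 2015). Chaining gives localized dimension-free bounds for related classes at the price of powers of $\log m$ (Guédon and Rudelson, 2007; Srebro et al., 2010). Our bound on $\sqrt m\,r$ involves neither $n$ nor $m$.

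For a polynomial kernel of degree $k$, the penalty is the expected injective norm of a random sum of rank-one tensors of order $k$. Bounds for such sums were given by Latała (2006) and Bandeira et al. (2024), and sharpened by Aden-Ali (2025). Put $D=k(q^{-1/k}-1)$. Aden-Ali's Theorem 1.2, combined with Hölder's inequality, gives $r/\sqrt{q/m}=O(\sqrt{k(k+D)})$, which diverges in the Gaussian limit $k\to\infty$. We show that the optimal bound is asymptotically $\sqrt{2D\log\min(k,D)}$.

Our proofs bound a supremum by a Hilbert norm of a high power. This idea appears, in dimension-dependent form, in Barvinok (2002) and in Dartois and McKenna (2026). The new ingredient is a recursion over the factors of the power that uses only the number $q$.

Section 2 fixes notation and Section 3 states the law. Section 4 derives learning guarantees, and Section 5 gives computable penalties. The proofs are in the appendices.

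## 2. Preliminaries

We consider the following normalized kernels on $\mathbb R^n$, where $n\ge1$ is arbitrary. The *Gaussian kernel* is $K(x,c)=e^{-\gamma\|x-c\|^2}$ with $\gamma>0$. The *polynomial kernel of degree $k$* is
$$K(x,c)=\langle\psi(x),\psi(c)\rangle^k,\qquad \psi(x)=\frac{(1,x)}{\sqrt{1+\|x\|^2}},$$
which is the normalization of $(1+x\cdot c)^k$. If the inputs are scaled by $\sqrt{2\gamma/k}$, it converges to the Gaussian kernel as $k\to\infty$. We therefore assign the Gaussian kernel the degree $k=\infty$.

Fix a sample $S=(x_1,\dots,x_m)$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Define
$$Z(c)=\frac1{\sqrt m}\sum_{i=1}^m\sigma_iK(x_i,c),\qquad r=\frac1{\sqrt m}\,\mathbb E\sup_{c}|Z(c)|,\qquad q=\sup_c\frac1m\sum_{i=1}^mK(x_i,c)^2 .$$
Thus $r$ is the empirical Rademacher complexity of $\{\pm K(\cdot,c):c\in\mathbb R^n\}$, and $1/m\le q\le1$. VKR gives the coefficients of $K$ the weight $\lambda r+\beta$, where $\lambda,\beta\ge0$ are parameters.

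Khintchine's inequality (Szarek, 1976) and the trace bound (Cortes et al., 2015, Lemma 3) give, for any normalized positive semi-definite kernel,
$$\sqrt{q/(2m)}\le r\le1/\sqrt m.\tag{1}$$

The *spread* of the sample is
$$D_S=k\,(q^{-1/k}-1)\quad(k<\infty),\qquad D_S=\log(1/q)\quad(k=\infty).$$
We write $h_t=1+\frac12+\dots+\frac1t$. The letters $C$ and $c_0$ denote positive absolute constants whose values may change.

## 3. The Complexity Penalty

For $k\in\{1,2,\dots,\infty\}$ and $D\ge1$, let
$$\Gamma_k(D)=\sup\Big\{\frac{r}{\sqrt{q/m}}\ :\ D_S\le D\Big\},$$
where the supremum is over all dimensions, sample sizes and samples. The value of $\gamma$ is immaterial, by scaling. The following is our main result.

**Theorem 1.** *For all $k\in\{1,2,\dots,\infty\}$ and $D\ge1$,*
$$c_0\sqrt{D\log(1+\min(k,D))}\ \le\ \Gamma_k(D)\ \le\ C\sqrt{D\log(1+\min(k,D))}.$$
*Moreover, as $\min(k,D)\to\infty$,*
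$$\Gamma_k(D)=(1+o(1))\sqrt{2D\log\min(k,D)}.$$

The case $k=\infty$ is the law stated in the abstract. If $k\ge\log m$, then $D_S\le(e-1)\log m$ for every sample. Hence $q$ determines $r$ up to a factor $O(\sqrt{\log m\log\log m})$ for high-degree polynomial kernels as well. For a fixed degree, the theorem shows that $q$ leaves a gap of order $q^{-1/(2k)}$.

The classical Kahane–Salem–Zygmund estimate for random polynomials of degree $k$ in $n$ variables has the factor $\sqrt{n\log k}$ (Kahane, 1985). In Theorem 1, the spread takes the place of the number of variables.

The source of the iterated logarithm can be seen in an example. Take $\gamma=1$, and draw a large sample uniformly from a ball of radius slightly above $\sqrt d/2$ in $\mathbb R^d$. Then $\log(1/q)$ is about $d/2$. The variance of $Z(c)$ is nearly maximal throughout a ball whose radius is of order $\sqrt d$, while $Z$ decorrelates over distances of order one. There are thus about $d^{d/2}$ nearly independent centers, far more than any fixed power of $1/q$.

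The upper bounds come from two moment inequalities. For points $z_1,\dots,z_t$ with mean $\bar z$, let $s(z_1,\dots,z_t)=\sum_j\|z_j-\bar z\|^2$. For the Gaussian kernel, define
$$M_t=\frac1{m^t}\sum_{i_1,\dots,i_t}e^{-2\gamma s(x_{i_1},\dots,x_{i_t})}=\frac1{m^t}\sum_{i_1,\dots,i_t}\ \prod_{a<b}K(x_{i_a},x_{i_b})^{2/t}.\tag{2}$$

**Theorem 2.** *For the Gaussian kernel and every integer $t\ge1$,*
$$\mathbb E\sup_c|Z(c)|^{2t}\ \le\ (2t-1)!!\,M_t\ \le\ (2t-1)!!\;q^{\,t-h_t}.$$

For $t=1$ this gives the trace bound. For general $t$, note that $(2t-1)!!\,q^t$ is the moment of a single Gaussian variable of variance $q$. The supremum over all centers costs only the further factor $q^{-h_t}$. The quantity $M_t$ is a Shtarkov (1987) sum, and the harmonic number arises as it does in on-line estimation of a Gaussian mean (Azoury and Warmuth, 2001).

**Theorem 3.** *For the polynomial kernel of degree $k$, let $b=q^{-1/k}-1$. Let $(w_j)_{j\ge1}$ be nondecreasing, with $1<w_j\le\max(3/2,\,j/2)$. Then, for every integer $t\ge1$,*
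$$\mathbb E\sup_c|Z(c)|^{2t}\le(2t-1)!!\;q^t\prod_{j=1}^t\eta_j,\qquad \eta_j=\Big(\frac{w_j+1}{w_j-1}\Big)^2\Big(1+\frac{w_jb}{j}\Big)^k.$$

Theorems 2 and 3 are proved in Appendix A, and Theorem 1 in Appendix B.

## 4. Learning Guarantees

Suppose now that the sample is drawn i.i.d. from an arbitrary distribution, and put $\bar q=\sup_c\mathbb E\,K(x,c)^2$.

**Theorem 4.** *Let $K$ be a Gaussian kernel and let $\bar D=\log\min(m,1/\bar q)$. For every positive integer $t\ge3\bar D\log(e+\bar D)$, with probability at least $1-e^{-2t}$,*
$$\sup_{c\in\mathbb R^n}\Big|\frac1m\sum_{i=1}^mK(x_i,c)-\mathbb E\,K(x,c)\Big|\le9\Big(\sqrt{\frac{\bar q\,t}m}+\frac tm\Big).$$

This has the form of Bernstein's inequality at a single point. The order $\bar D\log\bar D$ of the threshold for $t$ cannot be lowered, as shown after the proof in Appendix C.

For labeled data $(x_i,y_i)\in\mathbb R^n\times\{-1,+1\}$, let $R(f)=\Pr[yf(x)\le0]$.

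**Theorem 5.** *Fix Gaussian kernels $K_1,\dots,K_p$, and let $q_1,\dots,q_p$ be their values of $q$ on the sample. For $\delta\in(0,1)$, set*
$$t=\Big\lceil3\log m\,\log(e+\log m)+\log\frac{2p}\delta\Big\rceil,\qquad\Lambda_a=13\sqrt{\frac{q_at}m}+\frac{90\,t}m .$$
*With probability at least $1-\delta$, every finite combination $f=\sum_{a,j}\alpha_{a,j}K_a(\cdot,c_j)$ satisfies*
$$R(f)\le\frac1m\sum_{i=1}^m\max\big(0,1-y_if(x_i)\big)+\sum_{a,j}\Lambda_a|\alpha_{a,j}|+\sqrt{\frac{\log(2/\delta)}{2m}}+\frac1m .$$

The first two terms are the VKR objective with $\sqrt{q_a/m}$ in place of $r_a$, $\lambda=13\sqrt t$ and $\beta=90t/m$.

At the corresponding margin $1/\|\alpha\|_1$, Theorems 1 and 2 of Cortes et al. (2015) contain terms of order $\|\alpha\|_1\sqrt{(\log p)/m}$ and $\|\alpha\|_1^2(\log p)/m$ respectively. Both are vacuous once $\|\alpha\|_1\ge\sqrt m$, whatever the penalties are. As an example, take $N$ equally likely clusters that are tight and well separated, each carrying an arbitrary label. One narrow Gaussian per cluster gives zero hinge loss with $\|\alpha\|_1$ of order $N$ and $\bar q=O(1/N)$. The earlier bounds require $m$ of order $N^2$. Theorem 5 gives $O(\sqrt{Nt/m})$ as soon as $m\ge Nt$.

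## 5. Computable Penalties

### 5.1. A hierarchy that starts at the trace bound

By (2), $M_t$ is a sum of $m^t$ terms, each determined by the kernel matrix $\mathbf K$. Put $r^{(t)}=((2t-1)!!\,M_t)^{1/(2t)}/\sqrt m$. Theorem 2, inequality (1) and the bound $(2t-1)!!\le t^t$ give, for Gaussian kernels,
$$r\le r^{(t)}\le\sqrt{2t}\;m^{h_t/(2t)}\,r.$$
The first level is the trace bound. The second costs no more than forming $\mathbf K$, and it already distinguishes bandwidths:
$$r\le\frac1m\Big(3\sum_{i,j}\mathbf K_{ij}\Big)^{1/4}.$$

### 5.2. The top eigenvalue

The proofs of the upper bounds remain valid when $q$ is replaced throughout by any number in $[q,1]$. Since feature vectors have unit norm, $q\le\lambda_{\max}(\mathbf K)/m\le1$. Hence, for $m\ge3$ and $\log m\le k\le\infty$,
$$r\le\frac Cm\sqrt{\lambda_{\max}(\mathbf K)\,\log m\,\log(1+\log m)}.$$
Up to logarithms, the trace in the bound $\sqrt{\operatorname{Tr}\mathbf K}/m$ can be replaced by the largest eigenvalue.

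### 5.3. Unnormalized polynomial kernels

The proof of Theorem 3 is unchanged if the coefficients $m^{-1/2}$ in $Z$ are replaced by $\sqrt{p_i}$ for a probability vector $(p_i)$, and sample averages are weighted by $p_i$. Consider $K(x,c)=(1+x\cdot c)^k$, with centers restricted to a domain where $K(c,c)\le\kappa^2$, and take $p_i=\mathbf K_{ii}/\operatorname{Tr}\mathbf K$. We obtain
$$r\le\frac{\kappa\sqrt{\operatorname{Tr}\mathbf K}}m\cdot C\sqrt{qD\log(1+\min(k,D))},$$
where now $q=\sup_{\|u\|=1}\sum_ip_i\langle\psi(x_i),u\rangle^{2k}$ and $D=\max(1,k(q^{-1/k}-1))$.

## 6. Conclusion

For Gaussian and high-degree polynomial kernels, the penalty that defines VKR is governed by the largest empirical $L^2$ norm of a single function $K(\cdot,c)$. We found the exact asymptotic worst-case ratio between the two, and it does not involve the dimension. The resulting penalties vary with the bandwidth, can be estimated from the kernel matrix, and support guarantees in a range where the earlier margin bounds are vacuous. We have not tested their effect on accuracy experimentally.

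## Appendix A. Proofs of the Moment Bounds

For $\mathbf i\in\{1,\dots,m\}^t$, write $\sigma_{\mathbf i}=\sigma_{i_1}\cdots\sigma_{i_t}$. The expectation $\mathbb E\,\sigma_{\mathbf i}\sigma_{\mathbf j}$ is $0$ or $1$. It is $1$ only if the $2t$-tuple $(\mathbf i,\mathbf j)$ is constant on each pair of some perfect matching of its positions. Hence, for any complex array $(\zeta_{\mathbf i\mathbf j})$,
$$\Big|\mathbb E\,\frac1{m^t}\sum_{\mathbf i,\mathbf j}\sigma_{\mathbf i}\sigma_{\mathbf j}\zeta_{\mathbf i\mathbf j}\Big|\le\sum_\pi\mathbb E_\pi|\zeta_{\mathbf i\mathbf j}|.\tag{3}$$
Here $\pi$ runs over the $(2t-1)!!$ perfect matchings, and under $\mathbb E_\pi$ the $t$ pairs of $\pi$ receive independent uniform indices.

### A.1. Proof of Theorem 2

By scaling, take $\gamma=1$. Write $\bar x_{\mathbf i}$ for the mean of $x_{i_1},\dots,x_{i_t}$ and $s(\mathbf i)=s(x_{i_1},\dots,x_{i_t})$. Since $\sum_a\|x_{i_a}-c\|^2=s(\mathbf i)+t\|\bar x_{\mathbf i}-c\|^2$, we have
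$$Z(c)^t=m^{-t/2}\sum_{\mathbf i}\sigma_{\mathbf i}\,e^{-s(\mathbf i)}K(\bar x_{\mathbf i},c)^t .$$
Thus $Z^t$ lies in the reproducing kernel Hilbert space of the normalized kernel $K^t$, whose norm dominates the supremum norm. This gives
$$\sup_c|Z(c)|^{2t}\le\frac1{m^t}\sum_{\mathbf i,\mathbf j}\sigma_{\mathbf i}\sigma_{\mathbf j}\exp\big(-s(\mathbf i)-s(\mathbf j)-t\|\bar x_{\mathbf i}-\bar x_{\mathbf j}\|^2\big).$$
The concatenated tuple satisfies $s(\mathbf i,\mathbf j)=s(\mathbf i)+s(\mathbf j)+\frac t2\|\bar x_{\mathbf i}-\bar x_{\mathbf j}\|^2$, so the exponential is at most $e^{-s(\mathbf i,\mathbf j)}$. Under $\mathbb E_\pi$, the concatenated tuple is a rearrangement of two copies of a uniform $t$-tuple $\mathbf l$, so $s(\mathbf i,\mathbf j)=2s(\mathbf l)$. Each matching therefore contributes at most $M_t$ to (3). This proves the first inequality.

For the second, let $z_1,z_2,\dots$ be independent uniform draws from the sample, and let $\bar z_j$ be the mean of the first $j$. Then
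$$s(z_1,\dots,z_{j+1})=s(z_1,\dots,z_j)+\tfrac j{j+1}\|z_{j+1}-\bar z_j\|^2 .$$
By Jensen's inequality,
$$\mathbb E\Big[\big(K(z_{j+1},\bar z_j)^2\big)^{j/(j+1)}\,\Big|\,z_1,\dots,z_j\Big]\le q^{j/(j+1)}.\tag{4}$$
Hence $M_{j+1}\le q^{j/(j+1)}M_j$. The result follows from $M_1=1$ and $\sum_{j=1}^{t-1}\frac j{j+1}=t-h_t$. ∎

### A.2. Proof of Theorem 3

We write $x_i$ for the unit vector $\psi(x_i)$, and $\mathbb E_x$ for the average over the sample. The vectors $\pm\psi(c)$ are dense in the unit sphere, so $q=\sup_{\|u\|=1}\mathbb E_x\langle x,u\rangle^{2k}$.

A product of Gaussians is a multiple of a Gaussian, but a product of powers of linear forms need not be a power of a linear form. We will expand it into such powers, using complex centers.

For $v\in\mathbb C^{n+1}$, let $\ell_v(z)=\langle z,v\rangle$, with the Hermitian inner product. Give the homogeneous polynomials of degree $N$ the inner product whose reproducing kernel is $\langle z,v\rangle^N$. Then $\langle F,\ell_v^N\rangle=F(v)$, and $|F(v)|\le\|F\|$ for unit $v$. The powers $\ell_v^N$ span this space, and we define
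$$\|F\|_*=\inf\Big\{\sum_a|\alpha_a|\ :\ F=\sum_a\alpha_a\ell_{v_a}^N,\ \|v_a\|=1\Big\}.$$
Note that $|F(v)|\le\|F\|_*$ for unit $v$. The next lemma starts from the classical Cauchy estimate for polar forms (Harris, 1975).

**Lemma 6.** *Let $v,x$ be unit vectors and let $\rho=|\langle x,v\rangle|$. For integers $1\le l<N$ and real $w>1$,*
$$\|\ell_v^{N-l}\ell_x^{\,l}\|_*\le\frac{w+1}{w-1}\Big(\rho^2+(1-\rho^2)\frac{wl}N\Big)^{l/2}.$$

*Proof.* Write $\ell_x=\alpha\ell_v+\alpha'\ell_{v'}$, where $v'$ is a unit vector orthogonal to $v$, $|\alpha|=\rho$ and $|\alpha'|^2=1-\rho^2$.

Fix $1\le j\le l$ and put $\tau=j/N$. For $|\omega|=1$, the form $\sqrt{1-\tau}\,\ell_v+\omega\sqrt\tau\,\ell_{v'}$ comes from a unit vector. Multiply its $N$th power by $\omega^{-j}$ and average over the $(N+1)$th roots of unity. This shows that
$$\binom Nj\tau^{j/2}(1-\tau)^{(N-j)/2}\,\|\ell_v^{N-j}\ell_{v'}^{\,j}\|_*\le1 .$$
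A binomial variable with parameters $(N,\tau)$ has mean and mode $j$. By Markov's inequality, it lies in $\{0,\dots,2j-1\}$ with probability at least $1/2$. Hence $\binom Nj\tau^j(1-\tau)^{N-j}\ge1/(4j)$. Setting $\nu_0=1$ and $\nu_j=4j$ for $j\ge1$, we obtain
$$\|\ell_v^{N-j}\ell_{v'}^{\,j}\|_*^2\le\nu_j\Big/\binom Nj\qquad(0\le j\le l).$$
Now expand $\ell_x^{\,l}$ and use $\binom lj/\binom Nj\le(l/N)^j$:
$$\|\ell_v^{N-l}\ell_x^{\,l}\|_*\le\sum_{j=0}^l\big(\nu_jw^{-j}\big)^{1/2}\bigg[\binom lj\rho^{2(l-j)}\Big((1-\rho^2)\frac{wl}N\Big)^j\bigg]^{1/2}.$$
The Cauchy–Schwarz inequality finishes the proof, because $\sum_{j\ge0}\nu_jw^{-j}=1+\frac{4w}{(w-1)^2}=\big(\frac{w+1}{w-1}\big)^2$. ∎

Let $v=v_1+iv_2$ be a complex unit vector, with $v_1,v_2$ real. For real $x$ we have $\rho^2=\langle x,v_1\rangle^2+\langle x,v_2\rangle^2$. Minkowski's inequality in $L^k$ gives $(\mathbb E_x\rho^{2k})^{1/k}\le q^{1/k}$. Applying it once more gives, for $0\le\theta\le1$,
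$$\mathbb E_x\big(\rho^2+(1-\rho^2)\theta\big)^k\le\big((1-\theta)q^{1/k}+\theta\big)^k=q(1+\theta b)^k.\tag{5}$$

We claim that, for homogeneous $F$,
$$\mathbb E_x\|F\ell_x^k\|_*^2\le q\,\eta_j\|F\|_*^2\qquad\text{if }\deg F=(j-1)k,\tag{6}$$
$$\mathbb E_x\|F\ell_x^{2k}\|_*\le q\,\eta_{j-1}\eta_j\|F\|_*\qquad\text{if }\deg F=(j-2)k.\tag{7}$$
If $F$ is constant, both follow from $1=q(1+b)^k\le q\eta_1$ and $\eta_2\ge1$. Otherwise, the triangle inequality in $L^2$ or $L^1$ reduces the claims to the case where $F$ is a power of a single $\ell_v$ with $\|v\|=1$.

For (6), we then have $j\ge2$. Apply Lemma 6 with $l=k$, $N=jk$ and $w=w_j$, followed by (5) with $\theta=w_j/j\le1$.

For (7), we have $j\ge3$. Apply Lemma 6 with $l=2k$, $N=jk$ and $w=w_{j-1}$, followed by (5) with $\theta=2w_{j-1}/j\le1$. Since $w_{j-1}\le w_j$,
$$1+\frac{2w_{j-1}b}j\le\Big(1+\frac{w_{j-1}b}{j-1}\Big)\Big(1+\frac{w_jb}j\Big),$$
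which gives (7).

Now regard $Z=m^{-1/2}\sum_i\sigma_i\ell_{x_i}^k$ as a polynomial, so that $\sup_c|Z(c)|^{2t}\le\|Z^t\|^2$, and apply (3). Consider a matching with $g$ pairs inside $\mathbf i$. It also has $g$ pairs inside $\mathbf j$, and $t-2g$ pairs across. Its contribution is
$$\mathbb E\,|\langle A^2X,B^2X\rangle|,$$
where $A$, $B$ and $X$ are independent products of $g$, $g$ and $t-2g$ independent factors $\ell_x^k$.

Condition on $A$ and $X$, and take any representation $A^2X=\sum_a\alpha_a\ell_{v_a}^{kt}$ with unit vectors $v_a$. The inner product is at most $\sum_a|\alpha_a|\,|B(v_a)|^2\,|X(v_a)|$ in modulus. By (5) with $\theta=0$, $\mathbb E|B(v_a)|^2\le q^g$. Therefore
$$\mathbb E_B|\langle A^2X,B^2X\rangle|\le q^g\,\|X\|_*\,\|A^2X\|_* .$$
Repeated use of (7) and of (6) gives
$$\mathbb E_A\|A^2X\|_*\le q^g\,\|X\|_*\prod_{j=t-2g+1}^t\eta_j,\qquad\mathbb E\|X\|_*^2\le q^{t-2g}\prod_{j=1}^{t-2g}\eta_j .$$
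Every matching thus contributes at most $q^t\prod_{j\le t}\eta_j$. ∎

## Appendix B. Proof of Theorem 1

### B.1. Upper bounds

Suppose $D_S\le D$. Put $L=\log(1+\min(k,D))\ge\log2$ and $t=\lceil DL\rceil\le D(1+L)$. By Theorems 2 and 3,
$$\frac r{\sqrt{q/m}}\le\big((2t-1)!!\big)^{1/(2t)}e^{W/(2t)},\tag{8}$$
where $W=Dh_t$ if $k=\infty$, and $W=\sum_{j\le t}\log\eta_j$ otherwise.

We show that, for each $\epsilon\in(0,1/2]$, we can arrange
$$W\le(1+7\epsilon)t+C_\epsilon D\big(1+\log(1+L)\big),\tag{9}$$
with $C_\epsilon$ depending only on $\epsilon$. This suffices. Indeed, $t\ge DL$, so $W/t$ is bounded for fixed $\epsilon$, and $\limsup W/t\le1+7\epsilon$ as $L\to\infty$. The first factor in (8) is at most $\sqrt t$, and it is asymptotic to $\sqrt{2t/e}$ by Stirling's formula. Taking $\epsilon=1/2$ gives the uniform bound. Letting $L\to\infty$ and then $\epsilon\to0$ gives the asymptotic one.

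If $k=\infty$, then $W\le D(1+\log t)\le D(1+L+\log(1+L))$, which implies (9).

If $k<\infty$, let $J=\lceil2D/\epsilon\rceil\le3D/\epsilon$. Take $w_j=1+\epsilon$ for $j\le J$, and $w_j=1/\epsilon$ for $j>J$. This choice is admissible because $J\ge2/\epsilon$. We use $b\le D/k$, the inequality $\log(1+wy)\le w\log(1+y)$ for $w\ge1$ and $y\ge0$, and $2\log\frac{1+\epsilon}{1-\epsilon}\le6\epsilon$. They give
$$W\le2J\log\Big(1+\frac2\epsilon\Big)+6\epsilon t+(1+\epsilon)\,k\sum_{j\le J}\log\Big(1+\frac D{kj}\Big)+\frac D\epsilon\sum_{J<j\le t}\frac1j .$$
The last sum is at most $\log(1+L)$. The quantity $k\sum_{j\le J}\log(1+\frac D{kj})$ is at most $D(1+\log J)$. It is also at most
$$k\int_0^J\log\Big(1+\frac D{ky}\Big)dy\le D\Big(1+\log\Big(1+\frac{Jk}D\Big)\Big).$$
The smaller of these two bounds is at most $D(L+1+\log(4/\epsilon))$. This proves (9).

### B.2. Lower bounds

For polynomial kernels we may work with $K(x,u)=\langle x,u\rangle^k$ on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Indeed, almost every unit vector has the form $\pm\psi(x)$, and changing the sign of a sample point affects neither $r$ nor $q$. For a distribution $P$, let $V(c)=\mathbb E_PK(x,c)^2$.

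**Lemma 7.** *Suppose that samples from $P$ of every size satisfy $D_S\le D$, and that $V\le v$ everywhere. Let $c_1,\dots,c_N$ satisfy $V(c_a)\ge(1-\tau)v$, and $\mathbb E_PK(x,c_a)K(x,c_{a'})\le\theta v$ for $a\ne a'$, where $\tau+\theta<1$. Then, for independent standard normal variables $g_a$,*
$$\Gamma_k(D)\ge\sqrt{1-\tau-\theta}\ \mathbb E\max_{a\le N}g_a .$$

*Proof.* Draw $S$ i.i.d. from $P$. Symmetrization and (1), applied to the kernel $K^2$, give $\mathbb Eq\le v+2/\sqrt m$. Hence
$$\mathbb E_{S,\sigma}\max_aZ(c_a)\le\Gamma_k(D)\sqrt{v+2/\sqrt m}.$$
As $m\to\infty$, the vector $(Z(c_a))_a$ stays bounded in $L^2$ and converges in law to a centered Gaussian vector $G$ with the same covariance. So the left side tends to $\mathbb E\max_aG_a$. For $a\ne a'$ we have $\mathbb E(G_a-G_{a'})^2\ge2v(1-\tau-\theta)$. The Sudakov–Fernique inequality gives the claim. ∎

The assumption $V\le v$ already controls the covariances. For the Gaussian kernel with $\gamma=1$,
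$$\mathbb E_PK(x,c)K(x,c')=e^{-\|c-c'\|^2/2}\,V\big(\tfrac{c+c'}2\big)\le v\,e^{-\|c-c'\|^2/2}.\tag{10}$$
For the polynomial kernel, let $\langle u,u'\rangle\ge0$ and put $\alpha=\|u-u'\|^2/4\le1/2$. Then
$$\mathbb E_PK(x,u)K(x,u')\le v(1-\alpha)^{k/2}\le v\,e^{-k\|u-u'\|^2/8}.\tag{11}$$
To see this, write $\langle x,u\rangle\langle x,u'\rangle=\langle x,\frac{u+u'}2\rangle^2-\langle x,\frac{u-u'}2\rangle^2$. For $k=1$, the expectation is at most $v(1-\alpha)$. For $k\ge2$, it is at most
$$v\big((1-\alpha)^k+\alpha^k\big)\le v\big((1-\alpha)^2+\alpha^2\big)^{k/2}\le v(1-\alpha)^{k/2}.$$

We will also use the volume bound: a ball of radius $\rho$ in $\mathbb R^d$ contains at least $(\rho/\rho')^d$ points at mutual distance at least $\rho'$.

**The asymptotic bound.** Fix $\epsilon\in(0,1/4]$ and let $\min(k,D)\to\infty$. Put
$$d=\big\lfloor2D/(1+3\epsilon)^2\big\rfloor,\qquad\mu=\min(k,d).$$
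In both cases we construct $N\ge(\epsilon\sqrt\mu/\log\mu)^d$ centers that satisfy the hypotheses of Lemma 7 with $\tau,\theta\to0$.

*Gaussian kernel.* Let $P$ be uniform on $A=\{x\in\mathbb R^d:2\|x\|^2\le D\}$. The center $c=0$ shows that every sample in $A$ has $q\ge e^{-D}$. With $g$ a standard normal vector,
$$V(c)=v\Pr[c+g/2\in A],\qquad v=(\pi/2)^{d/2}/\operatorname{vol}(A).$$
The radius of $A$ is at least $(1+3\epsilon)\sqrt d/2$. For $\|c\|\le\epsilon\sqrt d$, the probability is therefore at least $\Pr[\|g\|\le(1+\epsilon)\sqrt d]\to1$. Choose centers in this smaller ball at mutual distance at least $\log\mu$, and apply (10).

*Polynomial kernel.* Let $e_0=(1,0,\dots,0)$, and let $P$ be uniform on
$$A=\big\{x\in\mathbb S^d:\|x-\langle x,e_0\rangle e_0\|\le\sqrt{D/k}\;|\langle x,e_0\rangle|\big\}.$$
On $A$ we have $\langle x,e_0\rangle^2\ge(1+D/k)^{-1}$, so every sample in $A$ has $D_S\le D$. Let $P_u$ be the probability measure on $\mathbb S^d$ with density proportional to $\langle x,u\rangle^{2k}$. By rotation invariance, $V(u)=vP_u(A)$ for a constant $v$.

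The measure $P_u$ is the law of the direction of $\xi u+g$. Here $g$ is standard normal in $u^\perp$, and $\xi$ is an independent symmetric variable with $\xi^2\sim\chi^2_{2k+1}$. Take $u=(\sqrt{1-\|y\|^2},y)$ with $\|y\|\le\epsilon\sqrt{\mu/k}$. The component of $\xi u+g$ orthogonal to $e_0$ has norm at most
$$|\xi|\,\|y\|+\|g\|\le\big(1+\sqrt2\,\epsilon+o(1)\big)\sqrt d .$$
Its component along $e_0$ has modulus at least
$$|\xi|\sqrt{1-\epsilon^2}-|\langle g,e_0\rangle|\ge\big(\sqrt{1-\epsilon^2}-o(1)\big)\sqrt{2k}.$$
The $o(1)$ terms tend to zero in probability, uniformly in $y$. Since $(1+\sqrt2\epsilon)/\sqrt{1-\epsilon^2}<1+3\epsilon$, we conclude that $P_u(A)\to1$ uniformly. Choose the points $y$ at mutual distance at least $(\log\mu)/\sqrt k$, and apply (11).

In both cases $\log N\ge(1-o(1))\frac d2\log\mu$, and $\log\mu\sim\log\min(k,D)$. Since $\mathbb E\max_{a\le N}g_a\sim\sqrt{2\log N}$, Lemma 7 gives
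$$\Gamma_k(D)\ge\frac{1-o(1)}{1+3\epsilon}\sqrt{2D\log\min(k,D)}.$$
Letting $\epsilon\to0$ proves the asymptotic lower bound.

**The uniform bound.** It remains to treat the case where $\min(k,D)$ is below an absolute constant. For this it suffices to show that $\Gamma_k(D)\ge c_0\sqrt{D/\min(k,D)}$. If $D\le k$, this follows from (1).

If $D>k$, let $d=\lfloor D/k\rfloor$ and let $P$ be uniform on $\mathbb S^d$. In any sample, some coordinate has mean square at least $1/(d+1)$. Jensen's inequality then gives $q^{1/k}\ge1/(d+1)$, so $D_S\le kd\le D$. Choose $2^d$ centers $(\sqrt{1-\|y\|^2},y)$, with $\|y\|\le1/2$ and the points $y$ at mutual distance at least $1/4$. Since $V$ is constant, (11) shows that Lemma 7 applies with $\tau=0$ and $\theta=e^{-1/128}$. It gives $\Gamma_k(D)\ge c_0\sqrt d$. ∎

## Appendix C. Proofs of the Learning Guarantees

### C.1. Proof of Theorem 4

Put $v=\min(1,\bar q+t/m)$. Repeat the argument leading to (4), now with the sample random, conditioning on the first $j$ drawn indices and on the corresponding points. The next index repeats an earlier one with probability at most $j/m$. Otherwise it gives a fresh independent point. So (4) holds with $v$ in place of $q$ for $j<t$, and $\mathbb E_SM_t\le v^{t-h_t}$.

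We have $\log(1/v)\le\bar D$. The hypothesis on $t$ also implies $\bar Dh_t\le t$. This is clear if $\bar D\le1$. Otherwise, it follows because $y/(1+\log y)$ increases for $y\ge1$ and $3e\bar D\log(e+\bar D)\le(e+\bar D)^3$. The first inequality of Theorem 2 now gives
$$\Big(\mathbb E_{S,\sigma}\sup_c|Z(c)|^{2t}\Big)^{1/(2t)}\le\sqrt{e\,t\,(\bar q+t/m)}.\tag{12}$$
By symmetrization, the $L^{2t}$ norm of the uniform deviation is at most $2/\sqrt m$ times this. Markov's inequality and $2e^{3/2}<9$ complete the proof. ∎

*Sharpness.* Since $\sup_c\mathbb EK(x,c)\le\sqrt{\bar q}$, desymmetrization shows that the expected uniform deviation is at least
$$\frac{\mathbb E\sup_c|Z(c)|-\sqrt{\bar q}}{2\sqrt m}.$$
Take the uniform distribution on the ball of Appendix B.2, with $D$ large and then $m$ large. By the proof of Lemma 7, this quantity is at least $c_0\sqrt{\bar q\,D\log D/m}$, while $\bar D\le D$. If Theorem 4 held from a threshold $o(\bar D\log\bar D)$ onward, integrating its tail bound would contradict this.

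### C.2. Proof of Theorem 5

Let $\bar q_a$ and $Z_a$ refer to the kernel $K_a$. Define
$$\omega_a=9\sqrt{\frac{t(\bar q_a+t/m)}m},\qquad\Omega=\sum_{a,j}\omega_a|\alpha_{a,j}|,\qquad Y=\max_a\frac{2\sup_c|Z_a(c)|}{\sqrt m\,\omega_a}.$$
By (12), $\mathbb EY^{2t}\le pe^{-2t}\le1/m$.

Let $\phi(u)=\min(1,\max(0,1-u))$. Taking the supremum over all finite expansions with $\Omega\le1$, define
$$\Delta=\sup_{\Omega\le1}\Big[\mathbb E\,\phi(yf(x))-\frac1m\sum_i\phi(y_if(x_i))-\Omega\Big].$$
We use the contraction inequality with an offset (Meir and Zhang, 2003). It states that, for $1$-Lipschitz functions $\phi_i$ and any offset $O$ not depending on $\sigma$,
$$\mathbb E\sup_\theta\Big[O(\theta)+\sum_i\sigma_i\phi_i(u_i(\theta))\Big]\le\mathbb E\sup_\theta\Big[O(\theta)+\sum_i\sigma_iu_i(\theta)\Big].$$
The weights $\omega_a$ do not depend on the sample, so symmetrization followed by this inequality gives
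$$\mathbb E\Delta\le\mathbb E\sup_{\Omega\le1}\Big[\frac2m\sum_i\sigma_if(x_i)-\Omega\Big]\le\mathbb E(Y-1)_+\le\mathbb EY^{2t}\le\frac1m .$$
Changing one example changes $\Delta$ by at most $1/m$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$\Delta\le\frac1m+\sqrt{\frac{\log(2/\delta)}{2m}}.$$
The function $\phi$ lies between the zero-one loss and the hinge loss. This proves the theorem with $\omega_a$ in place of $\Lambda_a$ when $\Omega\le1$, and that statement is trivial when $\Omega>1$.

Finally, apply Theorem 4 to each Gaussian kernel $K_a^2$, for which $\sup_c\mathbb EK_a(x,c)^4\le\bar q_a$. With probability at least $1-pe^{-2t}\ge1-\delta/2$, for all $a$,
$$\bar q_a\le q_a+9\sqrt{\frac{\bar q_at}m}+\frac{9t}m\le q_a+\frac{\bar q_a}2+\frac{99\,t}{2m}.$$
On this event $\bar q_a+t/m\le2q_a+100t/m$, and hence $\omega_a\le\Lambda_a$. ∎
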